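# Learning Linear Causal Abstractions without Abstract Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal abstraction summarizes a large causal model by a few aggregate variables. Existing guarantees for learning one need high-level data, some known high-level variables, or a low-rank low-level model. We show that a generic linear model reveals its abstraction without any of these, and we determine how much of it is revealed. First, for known blocks, we give a necessary and sufficient condition for identifiability from any given number of paired samples, including zero. We then treat the case where the blocks, the abstract graph and the number of abstract variables are all unknown. For aggregates of at least three variables, and with one unavoidable exception, the low-level weights determine a subgraph of the abstract model that we call its *core*. The rest cannot be distinguished from coincidence. Finally, when the core is the whole model, the low-level covariance matrix alone determines the abstract variables and all their causal directions, even for Gaussian noise.

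## 1 Introduction

Causal abstraction relates a detailed *concrete* model to a smaller *abstract* one that responds to interventions in the same way (Rubenstein et al., 2017; Beckers and Halpern, 2019). For linear Structural Causal Models (SCMs), Massidda et al. (2024) express this relation through equations on the coefficients and show how to sample the concrete models that satisfy them. Their method Abs-LiNGAM fits the abstraction function to paired concrete and abstract observations, using about as many pairs as there are concrete variables.

Paired observations exist only if someone already knows what the abstract variables are. The more basic question is whether the concrete system singles out these variables by itself. One obstacle is that every linear SCM has many abstractions that say nothing about it. Another is that the concrete graph can be complete and its coefficient blocks can have full rank, so that neither sparsity nor rank offers a clue.

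Our starting point is that the equations of Massidda et al. (2024) can outnumber their unknowns. The abstraction then constrains the concrete weights, and these constraints can be decoded. We obtain four results.

1. For known blocks, we characterize identifiability from $p\ge0$ paired samples by a flow problem on the abstract graph (Theorem 1). With aggregates of equal size and a connected graph, no paired sample is needed exactly when there are more abstract edges than abstract variables (Corollary 1).
2. With no information on the abstraction, the concrete weights determine its core, and nothing beyond the core can be detected (Theorem 2). This is our main result. For non-Gaussian noise, concrete observational data therefore suffice.
3. When the core is the whole model, non-Gaussianity is unnecessary too. The covariance matrix determines the abstraction function and the directed abstract model (Theorem 3).
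4. We give a recovery procedure (Algorithm 1), conditions under which it runs in polynomial time (Proposition 1), and a consistent estimator (Proposition 2).

## 2 Background

A linear SCM on $d$ variables is a system $X=W^\top X+E$, where the nonzero entries of $W$ form a directed acyclic graph (DAG) $\Gamma$. The noise terms $E_v$ are independent, with densities and finite variances $\omega_v$. If they are non-Gaussian, the law of $X$ determines $W$ (Shimizu et al., 2006).

An abstract model $Y=M^\top Y+U$ has a DAG $G$ on a set $V$ of $b$ nodes, and $Y=T^\top X$. The support $R_j$ of the $j$-th column $t_j$ of $T$ contains the *relevant* variables of $Y_j$. We put $r_j=|R_j|$ and $n_j=r_j-1$. Vectors are padded with zeros when needed.

**Definition 1 (Abstraction).** An abstraction of $W$ is a pair $\alpha=(T,M)$ with disjoint *blocks* $B_j\supseteq R_j\neq\emptyset$ such that:

1. every concrete edge entering $B_j$ from outside starts in $R_i$ for some parent $i$ of $j$;
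2. the vector $s_j=(I-W_{jj})^{-1}t_j\in\mathbb R^{B_j}$ has no zero entry;
3. $W_{ij}s_j=m_{ij}t_i$ for every edge $i\to j$ of $G$.

Here $W_{jj}$ is the submatrix on $B_j\times B_j$, and $W_{ij}$ is the one on $R_i\times B_j$. We allow $b=0$, and we identify abstractions that differ by rescaling or renaming the $Y_j$.

These are the block conditions of Massidda et al. (2024, Section 3), which we adopt as a definition. Multiplying the equations of $B_j$ by $s_j^\top$ gives $Y_j=\sum_i m_{ij}Y_i+U_j$ with $U_j=s_j^\top E$. The two models therefore agree under every intervention that fixes whole relevant sets. Fan and Zhang (2026) explain why interventions must be restricted in this way.

Let $\tilde A_{ij}=W_{ij}(I-W_{jj})^{-1}$, and let $A_{ij}$ consist of its columns in $R_j$. Condition 3 becomes

$$A_{ij}t_j=m_{ij}t_i\qquad\text{for every edge } i\to j. \tag{1}$$

**Definition 2 (Generic Concretization).** A *structure* consists of $G$, disjoint sets $B_j\supseteq R_j\ne\emptyset$, and a DAG $\Gamma$ such that:

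- the edges between blocks are exactly those in $R_i\times B_j$ for $i\to j$;
- every variable of $B_j$ reaches $R_j$ inside $B_j$;
- variables outside all blocks, called *ignored*, have no children in blocks.

Let $\Theta$ be the manifold of triples $(W,T,M)$ that have these supports and satisfy Definition 1. A property is *generic* if it fails only on a semialgebraic set of lower dimension.

The graphs inside the blocks are otherwise arbitrary. Between blocks, each row of $W_{ij}$ ranges over the hyperplane given by condition 3, as in the sampler of Massidda et al. (2024, Algorithm 1). A generic property has probability one under every density on $\Theta$.

## 3 Theory of Identifiable Linear Abstractions

We begin with known structures (Section 3.1). We then introduce the core and the constraints that reveal it (Sections 3.2 and 3.3). These give identifiability from the concrete weights (Section 3.4) and from the covariance (Section 3.5).

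### 3.1 Abstractions with a Known Structure

Suppose that we know the structure, the matrix $W$, and $p\ge0$ independent pairs $(x,T^\top x)$. A *solution* is an abstraction of $W$ that has this structure and reproduces the pairs.

Up to scale, $t_j$ has $n_j$ degrees of freedom. An edge $i\to j$ imposes $n_i$ conditions, and the pairs impose $q=\max(p-1,0)$ conditions on each $t_j$. We therefore define

$$\delta_j=n_j-q-\sum_{i\in \mathrm{Pa}(j)}n_i,\qquad \delta(D)=\sum_{j\in D}\delta_j .$$

**Definition 3 (Loose Set).** A set $D\subseteq V$ is *closed* if it contains all children of its members. Let $\Delta\ge0$ be the maximum of $\delta(D)$ over closed sets, including the empty one. The *loose set* $L$ is the largest maximizer.

The largest maximizer exists because $\delta$ is additive and closed sets are stable under union and intersection. If $\Delta=0$, let $\kappa$ be the number of nonnegative integer flows on the induced graph $G[L]$ with net outflow $\delta_j$ at each $j\in L$.

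**Theorem 1 (Known Structure).** For generic parameters and samples:

- (a) every solution has the true $t_j$, up to scale, for all $j\notin L$;
- (b) if $\Delta>0$, the solutions near the true one form a manifold of dimension $\Delta$;
- (c) if $\Delta=0$, then $\kappa\geq1$ and there are at most $\kappa$ solutions.

If $\Delta=0$ and $\kappa\ge2$, there are at least two solutions on a nonempty open set of parameters and samples. Hence the abstraction is generically identifiable if and only if $\Delta=0$ and $\kappa=1$. This condition can be checked in polynomial time.

*Proof.* See Appendix B.1.

**Example 1 (Chain).** Let $G$ be a directed path and let $r_j=r\ge2$ for all $j$. Then $\delta(V)=r-1-bq$, and every other closed set has $\delta\le0$. A flow on a forest is determined by its net outflows, so the least sufficient number of paired samples is $1+\lceil (r-1)/b\rceil$. Ten aggregates of eleven variables need two pairs.

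### 3.2 Core of an Abstract Model

From here on there are no paired samples, so $q=0$.

**Definition 4 (Core).** A node outside $L$ is *pendant* if it and each of its ancestors has exactly one child outside $L$. The *core* $C$ is the subgraph of $G$ induced by the nodes that are neither loose nor pendant.

The core depends only on $G$ and the sizes $r_j$. For equal sizes it has a familiar description.

**Corollary 1 (Equal Sizes).** Let $G$ be connected with $e$ edges, and let $r_j=r\ge2$ for all $j$.

- If $e=b-1$, then $\Delta=r-1$ and the core is empty.
- If $e=b$, then $\Delta=0$, $\kappa=r$, and the core is empty.
- If $e>b$, then $\Delta=0$ and $\kappa=1$. The core is the 2-core of the skeleton of $G$, obtained by repeatedly deleting nodes of degree one.

*Proof.* See Appendix B.2.

**Example 2 (Triangle).** For the complete DAG on three nodes with equal sizes, (1) makes $t_3$ an eigenvector of $A_{13}^{-1}A_{12}A_{23}$. Generically, every real eigenvector gives an exact abstraction. Finding one is thus no evidence that the weights have any special form.

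To express this kind of coincidence in general, we define $\Theta_C$ like $\Theta$, on the same graph $\Gamma$, but with only the core parameters $(T_C,M_C)$. We impose (1) only on core edges and leave all other weights free. Forgetting the remaining abstract variables defines a map $\Theta\to\Theta_C$.

### 3.3 Compression and Stresses

**Definition 5 (Compression).** The compression of an abstraction is its number of conditions minus its number of unknowns:

$$c(\alpha)=\sum_{i\to j}n_i-\sum_j n_j=\sum_j\big(|\mathrm{Ch}(j)|-1\big)(r_j-1).$$

Surplus conditions constrain $W$. We describe these constraints by adapting the equilibrium stresses of rigidity theory (Connelly, 2005).

**Definition 6 (Stress).** A stress of $(W,\alpha)$ assigns a vector $\lambda_{ij}\in\mathbb R^{R_i}$ to each abstract edge, so that for every edge $i\to j$ and every node $j$,

$$\lambda_{ij}^\top t_i=0,\qquad \sum_{k\in\mathrm{Ch}(j)}m_{jk}\lambda_{jk}=\sum_{i\in\mathrm{Pa}(j)}A_{ij}^\top\lambda_{ij}. \tag{2}$$

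Its *stress matrix* $\Omega$ is the gradient of $\sum_{i\to j}\lambda_{ij}^\top A_{ij}(W)\,t_j$ with respect to the weights on $\Gamma$, extended by zero off $\Gamma$. We write $\mathcal N(W,\alpha)$ for the space of stress matrices.

**Lemma 1 (Stress Matrices).** Let $\mu_j=\sum_i\tilde A_{ij}^\top\lambda_{ij}$. On an edge $v\to u$ with $u\in B_j$,

$$\Omega_{vu}=\lambda_{ij}(v)\,s_j(u)\ \text{ if } v\in R_i,\ i\neq j,\qquad\quad \Omega_{vu}=\mu_j(v)\,s_j(u)\ \text{ if } v\in B_j. \tag{3}$$

All other entries vanish. The map $\lambda\mapsto\Omega$ is injective, and $\dim\mathcal N(W,\alpha)\ge c(\alpha)$.

*Proof.* See Appendix B.3.

Definition 6 and Lemma 1 apply equally to points of $\Theta_C$, with $C$ in place of $G$. The next lemma says that a competing abstraction cannot impose a constraint that the true one does not.

**Lemma 2 (No Accidental Constraints).** Let $\psi$ be a smooth semialgebraic map from a semialgebraic manifold to the weight matrices with a fixed DAG. For generic $\theta$ and every abstraction $\alpha'$ of $\psi(\theta)$, the space $\mathcal N(\psi(\theta),\alpha')$ is orthogonal to the image of $d\psi_\theta$. For the projection $(W,\alpha)\mapsto W$ on $\Theta$ or $\Theta_C$, this image is $\mathcal N(W,\alpha)^\perp$.

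*Proof.* See Appendix B.4.

The true constraints lie exactly on the core. Below, $\mathrm{Pa}_C$ denotes parents in the core, and a *core root* is a core node without such parents.

**Lemma 3 (Generic Stresses).** Let $c^*=-\delta(V\setminus L)$. At a generic point of $\Theta$ or $\Theta_C$, the stresses vanish off the core and form a space of dimension $c^*$. If $r_j\ge3$ on the core, a generic stress at a generic point of $\Theta_C$ has two further properties.

- (S1) No $\lambda_{ij}$ has a zero entry.
- (S2) Let $j\ne k$ be core nodes with $\emptyset\ne\mathrm{Pa}_C(j)\subseteq\mathrm{Pa}_C(k)$. Suppose that the stacked vectors $(\lambda_{ij})_{i\in\mathrm{Pa}_C(j)}$ and $(\lambda_{ik})_{i\in\mathrm{Pa}_C(j)}$ are parallel. Then $\mathrm{Pa}_C(j)$ is a single core root, whose core children are exactly $j$ and $k$.

*Proof.* See Appendix B.5.

### 3.4 Abstractions with an Unknown Structure

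We call a structure *admissible* if $r_j\ge3$ on its core and no connected component of its core is a three-node fork $j\leftarrow i\to k$.

**Theorem 2 (Core Identifiability).** For every admissible structure:

- (a) at a generic point of $\Theta$ or $\Theta_C$, Algorithm 1, whose only input is $W$, returns $(T_C,M_C)$ with probability one;
- (b) the map $\Theta\to\Theta_C$ is generically a submersion. Hence any function of $W$ that returns $(T_C,M_C)$ almost everywhere on $\Theta_C$ also returns $(T_C,M_C)$, and nothing more, almost everywhere on $\Theta$.

*Proof.* See Appendix B.6.

Part (a) recovers the number of core variables, their relevant sets, their weights and their causal model. Part (b) shows that this is the limit. The other abstract variables also arise by accident, with positive probability, in models where only the core was imposed.

**Example 3 (Uninformative Graphs).** Let all variables be relevant and let $r_j=r\ge3$.

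- If $G$ is a complete DAG on at least four nodes and every block is a complete DAG, then $\Gamma$ is a complete DAG.
- If $G$ consists of two fully connected layers of three nodes and the blocks have no inner edges, then $\Gamma$ is complete bipartite.

In both cases $C=G$ by Corollary 1, so the whole abstraction is recovered. Yet $\Gamma$ does not show the blocks, and every $W_{ij}$ generically has full rank.

**Example 4 (Isolated Fork).** Let $G$ be $j\leftarrow i\to k$ with $n_i>n_j+n_k$, with all variables relevant and no edges inside blocks. Then $C=G$. Equation (1) says only that the matrix $(W_{ij}\;W_{ik})$ has the kernel vector $(t_j/m_{ij},\,-t_k/m_{ik})$. Any other division of $R_j\cup R_k$ into two sets of the same sizes gives the same generic concrete models. The exclusion of isolated forks therefore cannot be dropped.

### 3.5 Abstractions from the Covariance

With Gaussian noise, the law of $X$ does not in general determine $W$. The constraints of an abstraction nevertheless single out the directions between blocks.

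**Theorem 3 (Covariance Identifiability).** There is one function of the covariance matrix of $X$ with the following property. For every admissible structure with $C=G$ and no ignored variables, it returns $(T,M)$ for generic parameters and noise variances.

*Proof.* See Appendix B.7.

In the first case of Example 3, a Gaussian $X$ satisfies no conditional independence, so every ordering of its variables fits the data equally well. Even the law of $Y$ would orient no abstract edge. By Theorem 3, the covariance of $X$ determines $Y$ and orients all of them.

## 4 Recovering the Core from Concrete Data

### 4.1 Core Recovery

We first look for any abstraction of maximal compression. It need not be the true one, but it has the true stress matrices by Lemmas 1–3. Equation (3) then reveals the blocks through parallel columns.

**Algorithm 1 (Core Recovery).** *Input:* concrete weights $W$.

1. **Compression.** Find an abstraction $\alpha'$ of $W$ that maximizes $c(\alpha')$. Draw $\Omega$ from a density on $\mathcal N(W,\alpha')$.
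2. **Support.** Let $Z$ be the set of variables with a nonzero column in $\Omega$. Let $Q$ be the set of other variables with a nonzero row.
3. **Grouping.** Repeat until all of $Z$ is grouped.
   - Pick an ungrouped $u\in Z$ with no ungrouped parent in $Z$. Let $P$ be its set of parents in $Z\cup Q$.
   - Let $H_0$ contain the ungrouped $u'\in Z$ such that $\Omega_{P,u'}=\sigma(u')\,\Omega_{P,u}$ for some $\sigma(u')\ne0$.
   - Form a group $H$ from the members of $H_0$ whose parents in $Z\cup Q$ all lie in $P\cup H_0$.
   - Set $\sigma_H=\sigma|_H$ and $\tau_H=(I-W_{HH})\sigma_H$.
4. **Splitting.** Partition the support of each $\tau_H$ according to the ratios $(W\sigma_{H'})_v/\tau_H(v)$ for all $H'\neq H$, and according to whether row $v$ of $\Omega$ vanishes. Each class is a relevant set $R_j$, and $t_j$ is the restriction of $\tau_H$ to it.
5. **Blocks.** Form $B_j$ from $R_j$ and the irrelevant variables of $Z$ that reach $R_j$ through irrelevant variables of $Z$. Compute $s_j$.
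6. **Roots.** Partition $Q$ into classes on which the vectors $((Ws_j)_v)_j$ are parallel. Each class is a relevant set $R_i$, and $t_i$ lists the proportionality factors.
7. **Coefficients.** For each $j$ from step 4 and each $i\ne j$, set $m_{ij}=(Ws_j)_v/t_i(v)$ for any $v\in R_i$. All other coefficients are zero.

For non-Gaussian data, the input is the matrix identified by LiNGAM. For Theorem 3, step 1 also maximizes over the weight matrices of all DAGs in the Markov equivalence class.

### 4.2 Running Time and Finite Samples

Only step 1 involves a search. It is polynomial for a fixed number of abstract variables when the blocks are complete, as in the simulations of Massidda et al. (2024), under one further condition.

**Proposition 1 (Running Time).** Suppose that every block is a complete DAG, that childless abstract nodes have no irrelevant variables, and that a bound $b$ on the number of abstract variables is given. At a generic point of $\Theta$, step 1 takes $d^{O(b^2)}$ arithmetic operations and comparisons.

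*Proof.* See Appendix B.8.

**Proposition 2 (Consistency).** In the setting of Theorem 2 or Theorem 3, suppose that $W$ or the covariance, respectively, is estimated from $N$ samples with error $O_P(N^{-1/2})$. There is an estimator, not depending on the structure, that at generic parameters finds the relevant sets and the graph of the core with probability tending to one. It estimates $(T_C,M_C)$ with error $O_P(N^{-1/2})$.

*Proof.* See Appendix B.9.

This guarantee is pointwise in the parameters, and we make no claim on the running time of this estimator.

## 5 Related Works

Most methods for learning abstractions use information about the abstract level. Massidda et al. (2024) use paired samples, with the aim of speeding up concrete discovery. D'Acunto et al. (2025) use covariances at both levels and partial knowledge of the supports. Kekić et al. (2024) prove uniqueness of reductions built around a known target, and Zhu et al. (2024) work with shift interventions.

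Closest to our setting, Massidda et al. (2026) extend a given set of abstract variables, using the concrete graph and the weights of those variables. They prove uniqueness under a non-collinearity condition, an idea that also underlies our step 6. We assume that no abstract variable is given.

Saulus et al. (2026) identify abstractions from low-level data alone, assuming a low-rank factor graph with anchor variables. Bing et al. (2026) identify low-dimensional bottlenecks between known groups. Our results need neither low rank nor anchors, and they come with a converse.

Two mathematical ideas are borrowed. First, equation (1) describes subrepresentations of a quiver with one-dimensional spaces. The incidence variety and the Chern class count in Appendix B.1 follow Schofield (1992) and Crawley-Boevey (1996); see also Derksen et al. (2007). Theorem 1 adapts them to real models that are built to have a solution. Second, the argument of Lemma 2 comes from generic global rigidity (Connelly, 2005; Gortler et al., 2010), where recovery without knowledge of the graph is studied by Gortler et al. (2019). To our knowledge, the core, its recovery, and the covariance theorem are new.

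## 6 Conclusion

A generic linear model determines the overdetermined part of its abstraction. We characterized this part from the abstract graph and the sizes of the aggregates, recovered it without abstract data, and showed that the remainder can be accidental. When the core is the whole model, second moments suffice.

The results are theoretical and concern exact abstractions with generic, hence dense, connections between adjacent blocks. We have not settled sparse connections between blocks, or Theorem 2 for core aggregates of one or two variables. Covariance identifiability with a proper core and efficient search with arbitrary blocks also remain open.

# Appendix

## A Glossary

| Notation | Meaning |
|---|---|
| $W,\Gamma$ and $M,G$ | Concrete and abstract weights and graphs |
| $R_j\subseteq B_j$ | Relevant set and block of $Y_j$ |
| $t_j,\ s_j$ | Weights defining $Y_j$ and its noise $U_j$ |
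| $r_j,\ n_j$ | Size of $R_j$, and $r_j-1$ |
| $L,\ C$ | Loose set and core |
| $\Theta,\ \Theta_C$ | Models satisfying (1) on all edges, or on core edges |
| $\lambda,\ \Omega,\ \mathcal N$ | Stress, stress matrix, space of stress matrices |
| $c,\ c^*$ | Compression and its generic maximum |

## B Proofs

We use three standard facts on semialgebraic sets (Bochnak et al., 1998). Dimensions add along fibres of constant dimension. A semialgebraic family of nonempty sets has a semialgebraic choice function. A semialgebraic map is smooth off a set of lower dimension.

For fixed $W_{jj}$, the map $W_{ij}\mapsto\tilde A_{ij}$ is invertible. We may therefore use coordinates $(T,M,A,\xi)$, where $\xi$ collects the weights inside blocks, the other columns of the $\tilde A_{ij}$, and all remaining free weights. For $t_j\neq0$, equation (1) restricts each $A_{ij}$ to a nonempty affine space of fixed dimension. These affine spaces form a smooth irreducible bundle over $(T,M,\xi)$.

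The set $\Theta$ is Zariski open and dense in this bundle. Indeed, the entries of $s_j$ are nonzero path polynomials. Each row of $W_{ij}$ ranges over an affine hyperplane that avoids the origin, and no nonzero linear form vanishes identically on such a hyperplane. The same description holds for $\Theta_C$.

### B.1 Theorem 1 (Known Structure)

Solutions correspond to tuples of lines $\ell_j\subseteq\mathbb R^{R_j}$ with

$$A_{ij}\ell_j\subseteq\ell_i\qquad\text{for every edge } i\to j, \tag{4}$$

subject to the nonvanishing of the resulting entries of $t_j$, $s_j$ and $m_{ij}$.

If $p\ge1$, let $X_j\in\mathbb R^{p\times r_j}$ contain the samples of $R_j$, and let $y_j=X_jt_j$. The pairs require $X_j\ell_j=\mathbb Ry_j$. This is a condition of the form (4) for an extra parent of $j$, with matrix $X_j$, fixed line $\mathbb Ry_j$, and $n=q$. The $X_j$ have a joint density given the parameters, so we treat them as further generic coordinates. The extra edges are included below.

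*Pairs of solutions.* Let $\ell$ satisfy (4), and let $D=\{j:\ell_j\ne\mathbb Rt_j\}$. If $j\notin D$ and $i\to j$, then $m_{ij}t_i\in\ell_i$, so $i\notin D$. Thus $D$ is closed.

Let $\mathcal Z_D$ be the set of parameters together with a tuple $\ell$ that satisfies (4) and has difference set $D$. Choosing the lines adds $\sum_{j\in D}n_j$ dimensions. For $j\in D$, the line $\ell_j$ is independent of $t_j$, so (4) puts exactly $n_i$ further affine conditions on $A_{ij}$. For $j\notin D$ it adds none. Hence a nonempty $\mathcal Z_D$ is an affine bundle over an open subset of a product of affine and projective spaces. Its dimension is that of the parameter space plus $\delta(D)$.

Apply this count to the subgraph on $V\setminus L$, which contains all parents of its nodes. For a nonempty closed set $D$ of this subgraph, $D\cup L$ is closed in $G$. So $\delta(D)<0$ by the maximality of $L$, and a generic parameter is outside the projection of $\mathcal Z_D$. This proves (a).

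*Counting on the loose set.* Fix the lines outside $L$. Let $\mathbb P=\prod_{j\in L}\mathbb P^{n_j}(\mathbb C)$, and let $\mathbb A$ be the space of all complex matrices on edges with head in $L$. Each element of $\mathbb A$ defines a section of the vector bundle

$$\mathcal E=\bigoplus_{i\to j,\ j\in L}\mathrm{Hom}(\ell_j,\mathbb C^{n_i+1}/\ell_i)$$

on $\mathbb P$, and its zeros are the solutions of (4). These sections span every fibre, and $\mathcal E$ has rank $\dim\mathbb P-\Delta$. So the variety $\mathcal I\subseteq\mathbb A\times\mathbb P$ of sections with a marked zero is a vector bundle over $\mathbb P$, of total dimension $\dim\mathbb A+\Delta$. The true matrices and lines range over a dense open subset of its real points.

Let $h_j$ be the hyperplane class of the $j$-th factor, with $h_i=0$ for fixed lines. The quotient $\mathbb C^{n_i+1}/\ell_i$ has total Chern class $1/(1-h_i)$. Hence the top Chern class of $\mathcal E$ is

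$$\prod_{i\to j,\ j\in L}\ \sum_{f_{ij}=0}^{n_i}h_i^{f_{ij}}h_j^{\,n_i-f_{ij}}\ \in\ \mathbb Z[h]/(h_j^{n_j+1}).$$

For $g_j\geq 0$, the coefficient of $\prod_j h_j^{n_j-g_j}$ counts the nonnegative integer flows $f$ on $G[L]$ with net outflows $\delta_j-g_j$. The bounds $f_{ij}\le n_i$ are automatic. They follow in topological order from

$$\sum_kf_{jk}=n_j-g_j-\sum_i(n_i-f_{ij})\le n_j,$$

where $f_{ij}=0$ for $i\notin L$.

By Gale (1957), a nonnegative integer flow with net outflows at most $\delta_j$ exists if $\delta(S)\ge0$ for every $S\subseteq L$ that no edge of $G[L]$ enters. For such a set, $L\setminus S$ is closed, so $\delta(S)=\Delta-\delta(L\setminus S)\ge0$. The top Chern class is therefore nonzero. If $\Delta=0$, its degree is $\kappa\geq1$.

We use two facts on complex vector bundles (Eisenbud and Harris, 2016, Chapter 5). If the top Chern class is nonzero, every section has a zero. If the rank equals the dimension and all zeros are nondegenerate, their number is the degree of that class.

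Thus $\mathcal I\to\mathbb A$ is surjective, and it is a submersion off a proper subvariety. Real points are Zariski dense in $\mathcal I$. So at a generic real point, the real fibre is a manifold of dimension $\Delta$. The nonvanishing conditions are open, which proves (b). If $\Delta=0$, a generic section has exactly $\kappa$ complex zeros, which proves (c).

*A second real solution.* Let $\Delta=0$ and $\kappa\ge2$. A generic parameter then has a second complex solution of (4). So for some $D\ne\emptyset$, the complexification of $\mathcal Z_D$ projects dominantly to the parameter space.

By its bundle description, this variety is smooth and irreducible, and its real points are Zariski dense. The nonvanishing conditions for $\ell$ hold on a dense open subset, because the lines in $D$ and the coefficients of edges into $D$ are free. Hence the projection is a submersion at some real point that satisfies them. Its image contains an open set of parameters with two solutions.

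*Complexity.* Finding $\Delta$ and $L$ is a maximum closure problem, solved by a minimum cut (Picard, 1976). The real flows form a bounded polytope with integer vertices. So $\kappa=1$ exactly when this polytope is a point, which linear programming decides. ∎

### B.2 Corollary 1 (Equal Sizes)

Put $n=r-1$. Then $\delta(D)=n(|D|-e_D)$, where $e_D$ counts the edges with head in $D$. Let $D\neq V$ be closed. Each connected component $D'$ of $G[D]$ has at least $|D'|-1$ inner edges and at least one entering edge. So $\delta(D')\le0$, with equality exactly when $D'$ is a tree attached by one entering edge. Also, $\delta(V)=n(b-e)$.

If $e=b-1$, then $\Delta=n$ and $L=V$.

If $e=b$, then $\Delta=0$ and $L=V$. A flow gives $f_{ij}$ of the $n$ units of each edge to its tail and $n-f_{ij}$ to its head, so that each node receives $n$ units. Removing leaves successively forces the values off the unique cycle. On the cycle, one value in $\{0,\dots,n\}$ is free and forces the others. So $\kappa=r$.

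If $e>b$, then $\Delta=0$, and $L$ is the union of the trees attached by one entering edge. Since $G[L]$ is a forest, $\kappa=1$. Loose and pendant nodes can all be removed by deleting leaves, so they lie outside the 2-core.

Conversely, consider a tree hanging from the 2-core. Everything beyond an edge that points away from the 2-core is loose. Every remaining node of the tree has exactly one child outside $L$, and its parents are nodes of the same kind. It is therefore pendant. ∎

### B.3 Lemma 1 (Stress Matrices)

Differentiating $A_{ij}t_j=W_{ij}(I-W_{jj})^{-1}t_j$ in $W$ gives

$$\dot A_{ij}t_j=\dot W_{ij}s_j+\tilde A_{ij}\dot W_{jj}s_j,$$

which yields (3). For an edge $i\to j$, each $v\in R_i$ has a child $u\in B_j$, because $(W_{ij}s_j)_v=m_{ij}t_i(v)\ne0$. Since $s_j(u)\ne0$, the matrix $\Omega$ determines $\lambda$.

Consider the linear map

$$J(\dot T,\dot M)=\big(\dot m_{ij}t_i+m_{ij}\dot t_i-A_{ij}\dot t_j\big)_{i\to j},$$

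where $\dot T,\dot M$ respect the supports of $T,M$. Conditions (2) say that $J^\top\lambda=0$. Comparing the dimensions of the domain and codomain of $J$ gives

$$\dim\mathcal N(W,\alpha)=c(\alpha)+\dim\ker J-b. \tag{5}$$

The kernel of $J$ contains the $b$ independent infinitesimal rescalings of the abstract variables. ∎

### B.4 Lemma 2 (No Accidental Constraints)

The set of $\theta$ where the first claim fails is semialgebraic. Suppose that it has full dimension. There are finitely many choices of supports and blocks for $\alpha'$. So, on some open set, a violating $\alpha'(\theta)$ can be chosen smoothly, with constant supports and blocks.

Differentiate equation (1) for $\alpha'$ along any tangent vector $\dot\theta$. This gives $(\dot A'_{ij}t'_j)_{i\to j}=J'(\dot T',\dot M')$. Pairing with any stress of $\alpha'$ gives $\langle\Omega',d\psi(\dot\theta)\rangle=0$, contradicting the choice of $\alpha'$.

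For the second claim, the equations (1) have a surjective differential already in $W$. So the tangent space of $\Theta$ or $\Theta_C$ is given by their linearization. A direction $\dot W$ therefore extends to a tangent vector exactly when $(\dot A_{ij}t_j)_{i\to j}\in\operatorname{im}J=(\ker J^\top)^\perp$. This means $\dot W\perp\mathcal N(W,\alpha)$. ∎

### B.5 Lemma 3 (Generic Stresses)

*Shape of the core.* Parents of pendant nodes are pendant. Following the unique children outside $L$ leads every pendant node to the core.

Every core root $j$ has at least two core children. Its proper ancestors are pendant and $j$ is not, so it does not have exactly one child outside $L$. If it had none, then $j$ and its ancestors would form a tree $D$ directed towards $j$, with $D\cup L$ closed and $\delta(D)=n_j\ge0$. This contradicts the maximality of $L$. Finally, the children of $j$ outside $L$ are not pendant, since $j$ is not.

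*An inequality.* For a set $F$ of abstract edges with set of endpoints $V(F)$, put

$$c(F)=\sum_{i\to j\in F}n_i-\sum_{j\in V(F)}n_j .$$

Let $F_C$ be the set of core edges. We claim that

$$c(F)\le c^*\ \text{ for all }F,\qquad c(F_C)=c^*, \tag{6}$$

and that $c(F)<c^*$ for $F\subsetneq F_C$ when all core nodes have $n_j>0$.

Grow $F$ by repeatedly adding an edge $i\to j$ whose head is already an endpoint. This changes $c$ by $0$ if $i$ is a new endpoint, and by $n_i$ otherwise. The process ends with all edges into the set $S$ consisting of $V(F)$ and its ancestors. The final value is

$$-\delta(S)=\delta(V\setminus S)-\delta(V)\le\Delta-\delta(V)=c^* .$$

Starting from $F_C$, each added edge has a new pendant tail, and $S=V\setminus L$. This proves (6).

Now suppose that $F\subsetneq F_C$ and $c(F)=c^*$. Then $V\setminus S$ is a maximizer containing $L$, so $S=V\setminus L$. Also, no step increases $c$. We may add all core edges first, because edges with pendant tails bring in no core node. The last core edge added has a new tail, which therefore meets no other core edge. That tail is a core root with one core child, which is impossible.

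*Dimensions.* Let $\Theta'$ be $\Theta$ or $\Theta_C$. Let $\mathcal X_F$ be the set of pairs $(\theta,\lambda)$ where $\theta\in\Theta'$ and $\lambda$ is a stress that is nonzero exactly on the edges in $F$. Fix $(T,M,\xi)$, and choose $\lambda$ before $A$.

- The vectors $\lambda_{ij}\in t_i^\perp$ contribute $\sum_{i\to j\in F}n_i$ dimensions.
- At a node $j\in V(F)$ with no incoming edge in $F$, condition (2) reads $\sum_km_{jk}\lambda_{jk}=0$. These are $n_j$ independent conditions on its outgoing vectors.
- At a node $j$ with an incoming $\lambda_{ij}\ne0$, both sides of (2) lie in $t_j^\perp$. Choose $a$ with $a^\top\lambda_{ij}=1$. For any $z\in t_j^\perp$, adding $az^\top$ to $A_{ij}$ preserves (1) and adds $z$ to the right side of (2). So (2) imposes exactly $n_j$ consistent affine conditions on the incoming matrices.

Distinct nodes constrain distinct unknowns. Hence $\dim\mathcal X_F=\dim\Theta'+c(F)$ whenever $\mathcal X_F\neq\emptyset$.

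By (6), the stress space at a generic point has dimension at most $c^*$. The stresses of the core extend by zero to stresses of $G$, and they have dimension at least $c(F_C)=c^*$ by Lemma 1. This proves the first assertion.

*Properties (S1) and (S2).* Take $\Theta'=\Theta_C$. Let $\Lambda$ be the vector bundle over $(T_C,M_C)$ defined by $\lambda_{ij}\perp t_i$ and the conditions at the core roots. By the count above, $\mathcal X_{F_C}$ maps onto an open subset of $\Lambda$ with fibres of constant dimension. We show that both properties hold off a proper algebraic subset of $\Lambda$.

Each single $\lambda_{ij}$ ranges over all of $t_i^\perp$, since core roots have at least two core children. This space lies in no coordinate hyperplane, which gives (S1).

For (S2), suppose that some $i\in\mathrm{Pa}_C(j)$ is not a core root with core children exactly $j,k$. Then $\lambda_{ij}$ and $\lambda_{ik}$ range independently over $t_i^\perp$, which has dimension at least two. So they are generically not parallel. Otherwise $\lambda_{ik}=-(m_{ij}/m_{ik})\lambda_{ij}$ for all $i\in\mathrm{Pa}_C(j)$. These ratios generically differ for distinct $i$, so parallel stacks force a single parent.

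Together with the strict inequality for $F\subsetneq F_C$, this shows that the pairs violating (S1) or (S2) have dimension below $\dim\Theta_C+c^*$. Over a generic point, they form a subset of dimension below $c^*$ in the stress space. ∎

### B.6 Theorem 2 (Core Identifiability)

**Part (b).** At a generic point of $\Theta$, the full model and its core have the same space $\mathcal N$, of dimension $c^*$, by Lemma 3. By (5) and (6), the kernel of the map $J$ of the core consists only of rescalings.

Let $(\dot W,\dot T_C,\dot M_C)$ be tangent to $\Theta_C$. The second claim of Lemma 2 holds at every point, so $\dot W\perp\mathcal N$, and $\dot W$ extends to a tangent vector of $\Theta$. The core part of this extension differs from $(\dot T_C,\dot M_C)$ by an element of that kernel. A rescaling in $\Theta$ removes the difference. So the differential of $\Theta\to\Theta_C$ is surjective.

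Preimages of null sets are therefore null, and preimages of lower-dimensional semialgebraic sets have lower dimension. This proves (b) and reduces (a) to $\Theta_C$.

**Part (a).** Fix a generic point of $\Theta_C$, with space of stress matrices $\mathcal N$. We follow the steps of Algorithm 1.

*Compression.* Merge the block of each pendant node into the block of the first core node that it reaches, and regard the loose blocks as ignored. This does not alter the matrices $A_{ij}$ on core edges. Conditions 1 and 3 of Definition 1 hold, and condition 2 holds because the added weights are generic. So $(T_C,M_C)$ is an abstraction of $W$, with compression $c^*$ by (6).

By Lemmas 1–3, every abstraction $\alpha'$ of $W$ satisfies $\mathcal N(W,\alpha')\subseteq\mathcal N$ and

$$c(\alpha')\le\dim\mathcal N(W,\alpha')\le\dim\mathcal N=c^* .$$

Every maximizer therefore has $\mathcal N(W,\alpha')=\mathcal N$. With probability one, $\Omega$ comes from a true stress satisfying (S1) and (S2). From now on, $B_j$ denotes the original, unmerged block.

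*Support.* By (3) and (S1), $Z$ is the union of the blocks of the non-root core nodes. Likewise, $Q$ is the union of the relevant sets of the core roots.

*Grouping.* We show by induction that every group is a single block or a *pair* $B_j\cup B_k$. Here a pair means that some core root $i$ has core children exactly $j,k$, with $\mathrm{Pa}_C(j)=\{i\}$ and $\mathrm{Pa}_C(k)\subseteq\{i,j\}$.

By induction, the ungrouped part of $Z$ is a union of blocks. Let the chosen $u$ lie in $B_j$. It has no parent in $B_j$, so $P=\bigcup_{i\in\mathrm{Pa}_C(j)}R_i$, and $P$ meets no ungrouped block. By (3), for every $u'\in B_j$,

$$\Omega_{P,u'}=s_j(u')\,(\lambda_{ij})_{i\in\mathrm{Pa}_C(j)} .$$

This vector has no zero entry, so $B_j\subseteq H_0$.

Another ungrouped block $B_k$ meets $H_0$ exactly when $\mathrm{Pa}_C(j)\subseteq\mathrm{Pa}_C(k)$ and the two stacks are parallel, and then $B_k\subseteq H_0$. By (S2), $j$ then has a single core parent $i$, which is a core root whose only other core child is $k$. The parent test keeps $B_j$. It keeps all of $B_k$ if $\mathrm{Pa}_C(k)\subseteq\{i,j\}$, and none of it otherwise. This completes the induction.

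For a single block, $(\sigma_H,\tau_H)$ is a nonzero multiple of $(s_j,t_j)$. For a pair, (2) gives $m_{ij}\lambda_{ij}+m_{ik}\lambda_{ik}=0$. So, up to a common nonzero factor,

$$\sigma_H=m_{ik}s_j-m_{ij}s_k,\qquad \tau_H=(m_{ik}+m_{ij}m_{jk})\,t_j-m_{ij}t_k, \tag{7}$$

where absent edges have coefficient zero. Generically, the support of $\tau_H$ is $R_j\cup R_k$.

*Splitting.* Let $j$ be a non-root core node and $v\in R_j$. For another non-root core node $l$, we have $(Ws_l)_v=m_{jl}t_j(v)$. So the ratios in step 4 are constant on $R_j$.

Moreover, row $v$ of $\Omega$ vanishes exactly when $j$ has no core child. If it has one, the row is nonzero by (S1). If it has none, (2) gives $\mu_j=0$ on $R_j$, and the row vanishes by (3). Thus step 4 never divides a relevant set.

It remains to separate $R_j$ from $R_k$ in a pair. Suppose first that $j$ or $k$ has a core child $l\notin\{j,k\}$. Then $l$ has a non-root core parent in another group, so $B_l$ is a group by itself. By (7), the ratios for this group are, up to a common nonzero factor,

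$$\frac{m_{jl}}{m_{ik}+m_{ij}m_{jk}}\ \text{ on }R_j,\qquad -\frac{m_{kl}}{m_{ij}}\ \text{ on }R_k .$$

At least one numerator is nonzero, so the ratios generically differ.

If there is no such $l$ and $j\to k$, then the rows of $\Omega$ are nonzero on $R_j$ and zero on $R_k$. If there is no such $l$ and no edge $j\to k$, then $\{i,j,k\}$ is an isolated fork of the core, which is excluded. Step 4 therefore finds $R_j$ and $t_j$, up to scale, for all non-root core nodes.

*Blocks.* An irrelevant variable of $Z$ has no child in another block. It also reaches the relevant set of its own block through irrelevant variables. So step 5 finds $B_j$ and $s_j$.

*Roots and coefficients.* For a core root $i$ and $v\in R_i$, the vector in step 6 is $t_i(v)\,(m_{ij})_j$. It has at least two nonzero entries, so distinct core roots generically give non-parallel vectors. Step 6 thus finds $R_i$ and $t_i$. Step 7 is condition 3 of Definition 1. ∎

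### B.7 Theorem 3 (Covariance Identifiability)

Here $\Theta=\Theta_C$ and all $r_j\ge3$. Write $\Sigma$ for the covariance of $X$, and put $P_j=\bigcup_{i\in\mathrm{Pa}(j)}R_i$.

**Step 1: generic concretizations are faithful.** Suppose that two variables are d-connected given a set $S$. Equivalently, they are joined by a walk whose colliders lie in $S$ and whose other vertices do not. Take a shortest such walk.

It enters a block $B_j$ along the direction of an edge at most once. Indeed, if it entered by $v_1\to u_1$ and later by $v_2\to u_2$, the edge $v_1\to u_2$ of $\Gamma$ would give a shorter walk of the same kind. The same holds for the reversed walk. So at most two of its edges point into each block from outside.

Put generic weights on the edges of the walk and zero elsewhere. The partial covariance is then nonzero, by generic faithfulness of linear models (Spirtes et al., 2000, Theorem 3.2). For each $j$, the stacked matrix $(A_{ij})_i$ has rank at most $2<r_j$, so it has a kernel vector $t_j\neq0$. With $M=0$, this is a point of the irreducible bundle in which $\Theta$ is dense.

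Hence this partial covariance is generically nonzero on $\Theta\times\mathbb R_{>0}^d$. It follows that $\Sigma$ determines the Markov equivalence class of $\Gamma$.

**Step 2: the function.** Each $\Gamma'$ in this class gives weights $W'$ and variances $\omega'$ by regression. The map $(W,\omega)\mapsto(W',\omega')$ is a semialgebraic diffeomorphism, since both pairs parametrize the same set of covariance matrices. By faithfulness, $W'$ has graph exactly $\Gamma'$.

Choose $\Gamma'$ and an abstraction $\alpha'$ of $W'$ to maximize $c(\alpha')$, and return the almost sure output of Algorithm 1 on $W'$. We will show that a maximizing $\Gamma'$ agrees with $\Gamma$ on all edges between blocks.

This suffices. For such a $\Gamma'$, the matrices $A_{ij}$ are the same under $W$ and $W'$, because they are the regression coefficients of $X_{R_j}$ on $X_{P_j}$. Declare ignored those variables of $B_j$ that do not reach $R_j$ in $\Gamma'$. This gives a structure with graph $\Gamma'$ and the same $G$ and $R_j$. The diffeomorphism preserves (1), so it takes generic parameters to generic parameters of that structure. Theorem 2 then returns $(T,M)$.

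**Step 3: a test that every maximizer passes.** By Lemmas 2 and 3, the differential of the map $\Theta\times\mathbb R_{>0}^d\to\{(W',\omega')\}$ generically has an image of codimension $c^*$. By Lemma 2, this image is orthogonal to $\mathcal N(W',\alpha')\times\{0\}$. So $c(\alpha')\le c^*$, and the true abstraction attains this bound.

For a maximizer, the image is therefore exactly the orthogonal complement of $\mathcal N(W',\alpha')\times\{0\}$. In particular, it contains the direction that changes one variance $\omega'_v$ and nothing else. In this direction,

$$\dot\Sigma=gg^\top,\qquad g=\mathrm{Cov}(X,E'_v)/\omega'_v,$$

where $E'_v$ is the regression residual of $X_v$ in $\Gamma'$.

Let $\lambda$ be a true stress. For each non-root node $k$, put

$$a_k=t_k-\sum_im_{ik}t_i,\qquad \nu_k=\Sigma_{P_kP_k}^{-1}\,(\lambda_{ik})_{i\in\mathrm{Pa}(k)} ,$$

so that $a_k^\top X=U_k$. Differentiating $(A_{ik})_i=\Sigma_{P_kP_k}^{-1}\Sigma_{P_kR_k}$ and using (1) gives

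$$(\dot A_{ik}t_k)_i=\Sigma_{P_kP_k}^{-1}(\dot\Sigma a_k)_{P_k}.$$

Hence $\langle\Omega,\dot W\rangle=\sum_k\nu_k^\top\dot\Sigma a_k$, which vanishes along directions tangent to the true model. A maximizer must therefore satisfy

$$f:=\sum_k(\nu_k^\top g)(a_k^\top g)=0\qquad\text{for every }v\text{ and every stress }\lambda. \tag{8}$$

**Step 4: the test under a wrong orientation.** Suppose that $\Gamma'$ reverses an edge between blocks, and fix a topological order of $\Gamma'$. Call a set $F$ of concrete variables *complete* if $P_k\subseteq F$ whenever $F$ meets $B_k$.

Some prefix of the order is not complete, while the set of all variables is. So there is a complete prefix $F$, with last variable $v$, such that $F\setminus\{v\}$ is not complete. Then $v\in R_i$ for some $i$, and the set $K$ of children of $i$ whose blocks meet $F$ is nonempty. These choices depend only on the graphs.

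The variable $E'_v$ is the residual of $X_v$ on $X_{F\setminus\{v\}}$. So for any vector $z$, the number $z^\top g$ is the coefficient of $X_v$ in the regression of $z^\top X$ on $X_F$. There are two cases for a node $k$.

- If $F$ misses $B_k$, then by completeness it contains no descendant of $B_k$. So $U_k$ is independent of $X_F$, and $a_k^\top g=0$.
- If $F$ meets $B_k$, then $P_k\subseteq F$. So $\nu_k^\top g=\nu_k(v)$, which is zero unless $k\in K$.

Therefore

$$f=\sum_{k\in K}\gamma_k\,\nu_k(v),\qquad \gamma_k=a_k^\top g. \tag{9}$$

Each $\gamma_k$ with $k\in K$ is generically nonzero. To see this, let $\epsilon_u$ be the residual of $X_u$ on $X_{P_j}$ for $u\in B_j$. Residuals from distinct blocks are independent, and $\epsilon_F$ spans the same space as $X_F$ by completeness. So the regression of $U_k$ on $X_F$ is $y^\top\epsilon_{F\cap B_k}$, where $y$ depends only on $t_k$, $W_{kk}$ and $\omega$.

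For $u\in B_k$, the covariance of $\epsilon_u$ and $U_k$ is linear in $\omega$, with coefficient $s_k(u)\neq0$ on $\omega_u$. So $y\ne0$ generically. Finally, $\gamma_k=-(\tilde A_{ik}y)_v$, and row $v$ of $\tilde A_{ik}$ ranges over an affine hyperplane that avoids the origin.

**Step 5: the test generically fails.** The stresses depend only on $(T,M,A)$. Fix generic values of these, and a stress satisfying (S1). For nonzero factors $\rho_{jk}$ on the abstract edges, the substitution

$$(m_{jk},\tilde A_{jk},\lambda_{jk})\ \mapsto\ (\rho_{jk}m_{jk},\ \rho_{jk}\tilde A_{jk},\ \lambda_{jk}/\rho_{jk})$$

preserves (1) and (2) and acts on $\Theta$ by diffeomorphisms. By Fubini's theorem, it suffices to show that $f$ is a nonzero rational function of $(\rho,\xi,\omega)$.

Let $k$ be the last node of $K$ in a topological order of $G$. If $K=\{k\}$, put $l=i$. Otherwise, choose $l\in K\setminus\{k\}$.

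In the second case, take one variable from $F\cap B_l$ and one from $F\cap B_k$. Both are children of $v$ in $\Gamma$ and parents of $v$ in $\Gamma'$. Markov equivalent graphs have the same unshielded colliders, so these two variables are adjacent. Thus $l\to k$ in both cases. Put

$$h=(\Sigma_{P_kP_k}^{-1})_{v,R_l}\,\lambda_{lk}.$$

The function $h$ is not identically zero. Let the weights inside blocks tend to zero with $A$ fixed. Let all factors tend to zero, except those on $l\to k$ and, if $l\neq i$, on $i\to l$, which we keep at one. Then $h$ tends to

$$\frac{\lambda_{ik}(v)}{\omega_v}\ \text{ if } l=i,\qquad\qquad -\sum_{u\in R_l}\frac{(A_{il})_{vu}\,\lambda_{lk}(u)}{\omega_u}\ \text{ if } l\ne i .$$

Both limits are nonzero for generic $\omega$. This follows from (S1) and from $(A_{il}t_l)_v=m_{il}t_i(v)\ne0$.

Take a point where $\gamma_kh\ne0$, and scale only the edge $l\to k$ by a further factor $\rho$. No matrix $\Sigma_{P_{k'}P_{k'}}$ with $k'\in K$ changes, because $k$ is last in $K$.

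- If $l\ne i$, no $\gamma_{k'}$ changes either, and (9) gives $f=\mathrm{const}+\gamma_kh/\rho$.
- If $l=i$, then $K=\{k\}$, and (9) gives $f=\rho\,\gamma_k(\mathrm{const}+h/\rho)$.

In neither case does $f$ vanish identically. So a graph that reverses an edge between blocks generically violates (8) and is not a maximizer. There are finitely many such graphs, which completes the proof. ∎

### B.8 Proposition 1 (Running Time)

A directed path cannot leave a block and return to it. So a complete block with first variable $x$ and last variable $y$ equals $\{x,y\}\cup\{z:x\to z\to y\}$.

Enumerate the $d^{O(b)}$ lists of at most $b$ disjoint sets of this form. For each list, read the abstract edges from $\Gamma$. Take $R_i$ to be the variables of $B_i$ with a child in another block, or all of $B_i$ if there are none. Then enumerate all sublists, and keep those that are acyclic and satisfy condition 1 of Definition 1. One candidate is the true structure restricted to $V\setminus L$. Its compression is the maximum $c^*$.

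For each candidate, normalize one entry of each $t_j$ to one and collect the other entries in $z$. Equation (1) becomes a linear system $K(m)z=k(m)$, whose entries are affine in at most $b^2$ abstract coefficients $m$. For the true candidate, the true $(m,z)$ is the only solution, by Theorem 1(a) applied to $V\setminus L$. So $K(m)$ has full column rank there.

We therefore search for $m$ such that $\det(K^\top K)\ne0$, the vector $z=(K^\top K)^{-1}K^\top k$ solves the system, and all entries of $m$, $z$ and the $s_j$ are nonzero. After clearing denominators, these are polynomially many sign conditions of degree $O(d)$ in at most $b^2$ unknowns. Their coefficients can be computed by interpolation in $d^{O(b^2)}$ operations.

A system of $s$ sign conditions of degree $D$ in $a$ real unknowns can be decided, with an algebraic sample point, in $(sD)^{O(a)}$ operations (Basu et al., 2006, Chapter 13). Every point found is an abstraction, and the true candidate is feasible. So the best feasible candidate has maximal compression. ∎

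### B.9 Proposition 2 (Consistency)

Order the abstract variables by their first relevant variable, and normalize its weight to one. There are finitely many structures on $d$ variables. After their exceptional sets are removed, Theorem 2 or Theorem 3 makes the normalized core a single function $\Phi$ of the input $x$, which is $W$ or $\Sigma$. The graph of $\Phi$ is a projection of a semialgebraic set, so $\Phi$ is semialgebraic.

By semialgebraic stratification (Bochnak et al., 1998, Chapter 9), the input space splits into finitely many smooth strata with two properties. The frontier of each stratum is a union of strata of lower dimension. On each stratum, $\Phi$ is either undefined or smooth with constant supports.

Given an estimate $\hat x$, choose a stratum of least dimension within distance $N^{-1/4}$ of $\hat x$. Apply $\Phi$ to a nearest point of that stratum, and return an arbitrary answer if this is undefined.

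A small ball around the true $x$ meets only the stratum of $x$ and strata of higher dimension. So the stratum of $x$ is chosen with probability tending to one. It is locally closed, so a nearest point then exists, within $2\|\hat x-x\|$ of $x$. On this stratum, $\Phi$ has constant supports and is locally Lipschitz, which gives both claims. ∎
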